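\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}

\title{Read-write quantum random access with sublinearly many gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that quantum random access to a memory of $N$ qubits can be simulated in the gate model with $\Ot(N^{0.95})$ operations per access, amortized and in expectation. The memory may hold an arbitrary unknown quantum state, it can be read and written at addresses in superposition, and each access may depend on all earlier ones. The count includes every gate, every measurement and every step of the classical controller. The simulation needs $\Ot(N^{1.025})$ qubits and setup operations, and its cost is polylogarithmic in the inverse error. The standard simulation uses $\Theta(N)$ gates per access, which is optimal if the memory is stored unencoded or if the qubits to be touched are fixed in advance; we drop both restrictions. A variant is exact and uses only $O(N^{0.775})$ non-Clifford gates per access. As an application, we polynomially reduce the cost of Nannicini's quantum subroutines for the simplex method without quantum RAM, whose factor for loading the constraint matrix was expected to be unavoidable, and the cost of running whole sequences of pivots in superposition.
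\end{abstract}

\section{Introduction}
\label{sec:intro}
A quantum algorithm that handles a large amount of data usually has two running times: one with a quantum RAM (QRAM), and a much larger one without it. This paper studies the ratio between the two.

The accepted rule is that the ratio equals the size of the memory. The quantum simplex method of \citet{nannicini}, which was designed to work without QRAM, gives a good example. Consider a linear program with $m$ constraints and $n$ variables. Suppose that each column has at most $d_c$ nonzeros, and that the basis has condition number $\kappa$ and at most $d\ge d_c$ nonzeros per row. The pricing subroutine with tolerance $\epsilon$ consults the data $\Ot(\frac1\epsilon\kappa d\sqrt n)$ times, one after the other. Each time it runs through a lookup table of size $\Ot(d_cn+dm)$, so its cost is the product of these two quantities. \citet{nannicini} expects that the factor $d_cn$ cannot be lowered for unstructured matrices, and uses the same rule to convert the running times of other optimization algorithms.

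The reason for the rule is simple. When the address is in superposition, any cell may be the one requested, and we cannot look at the address to find out which. It seems that a gate must then be applied to every cell. The argument is most convincing for the strongest form of QRAM, in which the cells are qubits and can be overwritten. This is the form required by quantum walks with data structures \citep{ambainis}, and by any attempt to run an ordinary program, such as a sequence of pivots, in superposition. Nothing can be precomputed about the contents, because they are unknown and they change. An access must also remove the requested qubit from the memory, since it cannot be copied.

\paragraph{Our results.}
We show that the rule fails even for this strongest form. The \emph{random-access gate} on a memory of $N$ qubits is the unitary
\begin{equation}
\label{eq:rag}
\ket{x}\ket{q}\ket{m_1,\dots,m_x,\dots,m_N}\;\longmapsto\;
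\ket{x}\ket{m_x}\ket{m_1,\dots,q,\dots,m_N}.
\end{equation}
We work in the gate model with a classical controller. An \emph{operation} is a basic gate, a single-qubit measurement, or a classical instruction. The qubits on which a gate acts are always specified classically. The notation $\Ot$ hides polylogarithmic factors in all parameters, including the inverse error.

\begin{theorem}
\label{thm:main}
Let $\mathcal A$ be a quantum algorithm that uses $G$ operations and at most $T$ random-access gates on a memory of $N$ qubits, and let $0<\gamma<1$. Then $\mathcal A$ can be simulated without random-access gates, up to trace distance $\gamma$ on every input state, with
\[
O(G)+\Ot\bigl(TN^{0.95}+N^{1.025}\bigr)
\]
operations in expectation. The simulation stores the memory in $O(N)$ qubits and uses $\Ot(N^{1.025})$ scratch qubits.
\end{theorem}

The exponent comes from fast rectangular matrix multiplication. It would approach $7/8$ if the exponent of matrix multiplication were $2$. In a typical access, the simulation applies no gate to the physical qubit at position $x$, and nevertheless performs \eqref{eq:rag}.

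Cost estimates for fault-tolerant computation often count only non-Clifford gates. For this measure, a simpler construction gives a larger saving and makes no error.

\begin{theorem}
\label{thm:toffoli}
The algorithm $\mathcal A$ of Thm.~\ref{thm:main} can be simulated exactly with $O(G)+\Ot(TN+N^{1.025})$ operations. The only non-Clifford gates added by the simulation are $O(TN^{0.775}+N^{1.025})$ Toffoli gates.
\end{theorem}

The setup cost in Thm.~\ref{thm:main} is repaid after $N^{0.075}$ accesses, which is far fewer than a single simplex iteration makes. We obtain the following, where $\delta$ is the feasibility tolerance and $\eta\ge\delta$ bounds the norms of the columns and of the right-hand side.

\begin{theorem}
\label{thm:simplex}
Without QRAM, and starting from the classical description of the problem and the basis, the subroutines of \citet{nannicini} for testing optimality and for finding a column with negative reduced cost can be executed with
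\[
\Ot\bigl(\tfrac1\epsilon\kappa d\sqrt n\,(d_cn+dm)^{0.95}\bigr)
\]
expected operations. Those for testing unboundedness and for the ratio test can be executed with $\Ot(\frac1\delta\eta\kappa^2d^{1.95}m^{1.45})$ expected operations.
\end{theorem}

The previous bounds are $\Ot(\frac1\epsilon\kappa d\sqrt n(d_cn+dm))$ and $\Ot(\frac1\delta\eta\kappa^2d^2m^{1.5})$. Since Thm.~\ref{thm:main} allows writes in superposition, it also lowers the cost of applying amplitude amplification to any classical program, for instance the simplex method with a randomized pivoting rule; see Sect.~\ref{sec:simplex}.

These results have limits. As usual in gate complexity, idle qubits cost nothing and any two qubits may interact. On hardware where every stored qubit must be actively corrected at every time step, a charge proportional to $N$ remains. The constants inherited from matrix multiplication are large. Finally, the exponent $0.95$ is far above $1/2$, below which Grover search over the stored data would beat a classical scan. In particular, we do not claim that Thm.~\ref{thm:simplex} outperforms classical iterative solvers on well-conditioned bases.

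Sect.~\ref{sec:literature} reviews earlier work, and Sect.~\ref{sec:model} describes the model. Sect.~\ref{sec:overview} collects the tools and outlines the construction, which is detailed in Sect.~\ref{sec:details}. Sect.~\ref{sec:simplex} treats the simplex method, and Sect.~\ref{sec:future} lists open questions. All proofs are in the appendix.

\section{Comparison with the existing literature}
\label{sec:literature}
The gate \eqref{eq:rag} appears in \citet{ambainis}. \citet{jaquesschanck} analyze quantum data structures in a model where a classical machine drives a passive quantum memory, which is essentially our model, and charge a linear number of operations per access. \citet{jaquesrattew} survey implementations of QRAM and their costs.

Several ways around a linear cost are known, each in a different setting. \citet{beals} use sorting networks to perform $N$ accesses with $\Ot(N)$ gates, provided that all the addresses are available at once. For read-only classical tables, \citet{lks} reduce the number of non-Clifford gates to $\Ot(\sqrt N)$, while the total number of gates stays linear. \citet{huggins} prepare resource states in bulk and save nearly a factor of two on sequential queries to a classical table. \citet{dalzell} and \citet{shenchoi} build reliable queries to a classical table out of a noisy QRAM device; the former also spend linear classical time per query. To our knowledge, no simulation of sequential accesses to a memory of qubits was known to use $o(N)$ operations per access, or even $o(N)$ non-Clifford gates. Table~\ref{tab:summary} gives a summary.

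\begin{table}[t]
\centering
\small
\caption{Cost per access to $N$ cells without a QRAM device, up to polylogarithmic factors. The last three rows are amortized.}
\label{tab:summary}
\begin{tabular}{|l|l|c|c|c|}
\hline
Method & Memory & Accesses & All operations & Non-Clifford\\
\hline
Controlled swaps & quantum, read-write & sequential & $N$ & $N$\\
\citet{lks} & classical, read-only & sequential & $N$ & $N^{1/2}$\\
\citet{beals} & quantum, read-write & $N$ at once & $1$ & $1$\\
\hline
Thm.~\ref{thm:toffoli} & quantum, read-write & sequential & $N$ & $N^{0.775}$\\
Thm.~\ref{thm:main} & quantum, read-write & sequential & $N^{0.95}$ & $N^{0.95}$\\
\hline
\end{tabular}
\end{table}

The construction borrows several ideas. Applying a gate ahead of time and correcting after a measurement is gate teleportation \citep{gottesmanchuang}. Masking the two factors of a product goes back to \citet{beaver}, and arranging a database as a grid with masked coordinates to \citet{cgks}. Selecting one of many resources and keeping the others is the principle of port-based teleportation and its recycling \citep{ishizaka,strelchuk}. The closest classical idea is the offline/online private information retrieval of \citet{corrigangibbs}. There, a client stores the parities of random sets, finds a set that contains the desired index, and reveals the set with that index removed. That scheme is read-only, and the client may remember what it asked. We must support writes, and no record of the address may remain anywhere.

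\section{Overview of the model}
\label{sec:model}
The machine consists of a classical word RAM, called the controller, and an array of qubits. In one operation the controller executes one of its own instructions, applies a basic gate to at most three qubits of its choice, or measures or resets one qubit. The simulation itself uses only Clifford and Toffoli gates.

The algorithm $\mathcal A$ runs on such a machine with $N$ further qubits, the \emph{memory}, which it manipulates only through the gate \eqref{eq:rag}. This loses no generality, because any gate on the memory can be surrounded by random-access gates. The memory is supplied in unencoded form at the start, possibly entangled with other systems, and is returned in unencoded form at the end. A single access can be performed directly with $\Ot(N)$ gates, by looping over the cells.

The argument for a linear lower bound is valid under either of two assumptions.

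\begin{proposition}
\label{prop:lower}
Consider an exact simulation of one random-access gate.
(i) If the memory is unencoded before and after the access, then every run touches all $N$ memory qubits.
(ii) For any encoding, if all runs touch only qubits in a fixed set $\Sigma$, apart from the address, the qubit $q$ and fresh qubits, then $|\Sigma|\ge N$.
\end{proposition}

We therefore keep the memory encoded, and let measurement outcomes determine which qubits are touched.

\section{Quantum implementation: overview}
\label{sec:overview}
Let $s$ be the smallest power of two with $s^2\ge N+2$. We arrange the memory, padded with extra qubits, as an $s\times s$ grid. An address is a pair $x=(a,b)$ of strings of $\log_2 s$ bits. Vectors and matrices are over $\F$. We write $e_a\in\F^s$ for a unit vector, $|y|$ for the number of nonzeros of $y$, and $\dotp{\cdot}{\cdot}$ for the entrywise inner product. For $P\in\{X,Z\}$, we denote by $P_x$ the Pauli gate $P$ on cell $x$. For $F\in\F^{s\times s}$ we set $P^F:=\prod_{x:F_x=1}P_x$, so that
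\begin{equation}
\label{eq:commute}
P^{F+F'}=P^FP^{F'},\qquad Z^FX^{F'}=(-1)^{\dotp{F}{F'}}X^{F'}Z^F.
\end{equation}

\subsection{Preliminaries}
\label{sec:prelim}
If a function has a Boolean circuit of size $C$, then with $O(C)$ gates we can add its value to a register, or apply it as a sign, and return all scratch qubits to zero \citep{bennett}. We use this fact without further mention. The controller can generate each circuit in this paper in time nearly linear in its size.

\begin{theorem}[\citealp{legall}]
\label{thm:legall}
Over any field, the exponent of multiplying an $s\times\lfloor s^{1/2}\rfloor$ matrix by an $\lfloor s^{1/2}\rfloor\times s$ matrix is less than $2.047$. In particular, over $\F$ this product has Boolean circuits of size $O(s^{2.05})$, obtained by recursion from a fixed bilinear algorithm.
\end{theorem}

The next statement is a standard use of sorting networks; compare \citet{beals}.

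\begin{proposition}
\label{prop:sort}
There is a circuit of size $\Ot(h)$ that takes two lists of $(\log_2 s)$-bit strings, of total length $h$, and outputs for each entry of the first list the parity of its number of occurrences in the second.
\end{proposition}

We call \emph{Pauli step} either of the two unitaries
\[
U_P:=\sum_x\ket{x}\bra{x}\otimes P_x,\qquad P\in\{X,Z\},
\]
which act on an address register and on the grid. It is enough to simulate these.

\begin{proposition}
\label{prop:pauli}
If two of the padding cells hold $\ket0$ and $\ket+$, a random-access gate can be implemented with three Pauli steps and $O(\log N)$ other gates.
\end{proposition}

\subsection{High-level description of the subroutines}
\label{sec:highlevel}
We apply Pauli gates to the memory before we know where they are needed. A \emph{block} is a small quantum register that describes two vectors $u,v\in\F^s$, in superposition over all its values. To encode the memory, we apply $X^{uv^\top}$ for each of $\rho$ blocks, and $Z^{uv^\top}$ for each of $\rho$ further blocks. The masks of each type add up to a single matrix product. Hence, by Thm.~\ref{thm:legall}, installing $\sqrt s$ of them costs little more than installing one.

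To perform a Pauli step at $(a,b)$, we write the vectors of one block as $u=y+e_a$ and $v=z+e_b$, and measure $y$ and $z$. The mask of this block is
\begin{equation}
\label{eq:expand}
uv^\top=e_ae_b^\top+yz^\top+\underbrace{e_az^\top+ye_b^\top}_{=:D}.
\end{equation}
The first term is the gate we want, and it has already been applied. The second term is known to the controller, which simply records it as part of the encoding. Only $D$ must be undone. Whatever the address, $D$ is supported on the rows in the support of $y$ and the columns in the support of $z$. These are known classically, so we can undo $D$ with $s(|y|+|z|)$ Clifford gates. The signs arising from \eqref{eq:commute} are cheap to compute, because every mask has rank one.

If $u$ and $v$ are uniformly random, then $y$ and $z$ reveal nothing about the address. This gives Thm.~\ref{thm:toffoli}. The total number of gates is still linear, because $y$ and $z$ are dense.

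To make them sparse, we let a block be a list of $K\ll s$ random rows and $K$ random columns. We search the blocks for one that happens to list both $a$ and $b$, remove these two entries, and measure the other entries of that block. They are independent of the address. The difficulty is that the number of suitable choices fluctuates with the address. If we always made a choice, the unused blocks would retain some information about the address, and this would dephase it by an inverse polynomial amount at every access.

We therefore give each suitable choice the same fixed amplitude, and declare a failure with the amplitude that is left. After a failure the blocks are entangled with the address, but only through a translation of all their entries. We can undo this exactly, once the masks have been removed from the memory. Recovering from a failure thus costs a few matrix products, and the exponent $0.95$ balances this cost against the cost of undoing $D$.

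\section{Details of the quantum implementation}
\label{sec:details}

\subsection{Encoding and decoding the memory}
\label{sec:encoding}
There are $\rho\le s$ blocks of type $X$ and $\rho$ blocks of type $Z$. They all have one of the following two formats.
\begin{itemize}
\item A \emph{dense} block has $2s$ qubits, which hold $u$ and $v$.
\item A \emph{sparse} block has $K\le s$ row labels $\alpha_1,\dots,\alpha_K$ and $K$ column labels $\beta_1,\dots,\beta_K$, each of $\log_2s$ qubits. Labels may repeat. The block describes $u=\sum_pe_{\alpha_p}$ and $v=\sum_qe_{\beta_q}$.
\end{itemize}
A block is initially \emph{live}. Once it has been used it is \emph{retired}: its qubits are released, and its vectors $u,v$ are constants stored by the controller. A \emph{configuration} $\sigma$ specifies which blocks are retired, together with their vectors. In the configuration $\sigma_0$ all blocks are live.

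Let $\Omega_\sigma$ be the set of all joint values $w$ of the live blocks. Let $F_P(w)$ be the sum of $uv^\top$ over all blocks of type $P$, live or retired. In configuration $\sigma$, a state $\ket\psi$ of the grid is stored as
\begin{equation}
\label{eq:encoding}
E_\sigma\ket\psi:=\frac1{\sqrt{|\Omega_\sigma|}}\sum_{w\in\Omega_\sigma}\ket w\otimes Z^{F_Z(w)}X^{F_X(w)}\ket\psi .
\end{equation}
The map $E_\sigma$ is an isometry, and we let it act as the identity on all other registers.

\begin{proposition}
\label{prop:encode}
Suppose that the product of an $s\times\rho$ matrix and a $\rho\times s$ matrix has a circuit of size $O(s^\theta)$, with $\theta\ge2$. Then each of the following subroutines takes $\Ot(s^\theta)$ operations, and only $O(s^\theta)$ gates in the dense format.
\begin{itemize}
\item \textsc{Encode} applies $E_{\sigma_0}$ to an unencoded grid.
\item \textsc{Unmask} applies $\sum_w\ket w\bra w\otimes X^{F_X(w)}Z^{F_Z(w)}$.
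\end{itemize}
\end{proposition}

Applied to \eqref{eq:encoding}, \textsc{Unmask} restores $\ket\psi$ and leaves the blocks in a fixed state, so they can be discarded. A \emph{refresh} consists of this followed by \textsc{Encode}.

\subsection{Retiring a block}
\label{sec:retire}
Alg.~\ref{alg:correct} performs the correction described after \eqref{eq:expand}. It is the only part of a successful Pauli step that touches the grid.

\begin{algorithm}[htb]
\caption{Undo the cross terms of a block: \textsc{Correct}$(P,y,z)$.}
\label{alg:correct}
\begin{algorithmic}[1]
\STATE {\bf Input:} a type $P$, classical vectors $y,z$, an address register $\ket{a,b}$, the blocks and the grid.
\STATE Controlled on the address, apply $P^D$ to the grid, where $D=e_az^\top+ye_b^\top$.
\STATE If $P=X$, apply the sign $(-1)^{\dotp{D}{F_Z(w)}}$. If $P=Z$, apply the sign $(-1)^{\dotp{e_ae_b^\top}{F_X(w)}}$.
\end{algorithmic}
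\end{algorithm}

\begin{proposition}
\label{prop:correct}
Fix $x=(a,b)$ and $w\in\Omega_\sigma$ such that the live block $j$ of type $P$ describes $u=y+e_a$ and $v=z+e_b$. Let $\sigma'$ be obtained by retiring this block with the vectors $y,z$. Let $w'$ be the values of the other live blocks, and let $F'_X,F'_Z$ be the masks of $\sigma'$. Then, for every $\ket\psi$, \textsc{Correct}$(P,y,z)$ maps
\[
\ket x\ket{w'}\,Z^{F_Z(w)}X^{F_X(w)}\ket\psi\;\longmapsto\;
\ket x\ket{w'}\,Z^{F'_Z(w')}X^{F'_X(w')}P_x\ket\psi .
\]
It uses $s(|y|+|z|)$ Clifford gates on the grid. It uses $O(\rho s)$ further gates in the dense format, and $\Ot(s+\rho K)$ further gates in the sparse format, provided that $y$, $z$ and all retired vectors have at most $K$ nonzeros.
\end{proposition}

\subsection{An exact Pauli step with dense blocks}
\label{sec:dense}

\begin{algorithm}[htb]
\caption{Pauli step with dense blocks: \textsc{DenseStep}$(P)$.}
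\label{alg:dense}
\begin{algorithmic}[1]
\STATE {\bf Input:} a type $P$, an address register $\ket{a,b}$, and the encoded grid.
\STATE Take the first live block of type $P$. Add $e_a$ to its register $u$, and $e_b$ to its register $v$.
\STATE Measure the block, obtaining $y$ and $z$.
\STATE Apply \textsc{Correct}$(P,y,z)$, and retire the block with the vectors $y,z$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:dense}
Suppose that $\sigma$ has a live block of type $P$. For every state $\ket\phi$ of the address and the grid, and every outcome $(y,z)$, Alg.~\ref{alg:dense} maps $E_\sigma\ket\phi$ to the unnormalized state $2^{-s}E_{\sigma'}U_P\ket\phi$, where $\sigma'$ is the new configuration.
\end{proposition}

Thm.~\ref{thm:toffoli} follows by taking $\rho=\lfloor\sqrt s\rfloor$ and refreshing after every $\rho$ steps.

\subsection{A Pauli step with sparse blocks}
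\label{sec:sparse}
Fix the type $P$. A \emph{match} for the address $x=(a,b)$ is a triple $(j,p,q)$ such that $j$ is a live block of type $P$ whose labels satisfy $\alpha_p=a$ and $\beta_q=b$. We order the matches lexicographically, and denote their number by $M(x,w)$. Alg.~\ref{alg:sparse} has a parameter $R$, a power of two that will be slightly larger than the average number of matches.

\begin{algorithm}[htb]
\caption{Pauli step with sparse blocks: \textsc{SparseStep}$(P)$.}
\label{alg:sparse}
\begin{algorithmic}[1]
\STATE {\bf Input:} a type $P$, an address register $\ket x=\ket{a,b}$, and the encoded grid.
\STATE\label{al:test} Prepare the uniform superposition of $r\in\{1,\dots,R\}$. Measure only the bit indicating whether $r\le M(x,w)$.
\IF{$r\le M(x,w)$ (success)}
\STATE\label{al:select} Reversibly replace $r$ with the $r$-th match $(j,p,q)$, and measure this triple.
\STATE\label{al:clear} In block $j$, XOR $a$ into $\alpha_p$ and $b$ into $\beta_q$. This sets both labels to zero.
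\STATE\label{al:measure} Measure the other $2K-2$ labels of block $j$. Let $y=\sum_{i\ne p}e_{\alpha_i}$ and $z=\sum_{i\ne q}e_{\beta_i}$.
\STATE Apply \textsc{Correct}$(P,y,z)$, and retire block $j$ with the vectors $y,z$.
\ELSE
\STATE\label{al:unmask} (Failure.) Apply \textsc{Unmask}.
\STATE\label{al:shift} In all live blocks of type $P$, XOR $a$ into every row label and $b$ into every column label.
\STATE\label{al:discard} Measure $r$ and all live blocks of both types, and discard all blocks.
\STATE Apply $U_P$ directly to the unencoded grid. Then apply \textsc{Encode}.
\ENDIF
\end{algorithmic}
\end{algorithm}

For uniform $w\in\Omega_\sigma$, the distribution of $M(x,w)$ does not depend on $x$. Define
\[
\mu:=\Ex\,M(x,w),\qquad \zeta:=\frac1R\,\Ex\max\{M(x,w)-R,0\}.
\]
Let $o$ denote the list of measurement outcomes in one run of Alg.~\ref{alg:sparse}. Let $V_o$ be the corresponding Kraus operator, and $\sigma(o)$ the resulting configuration. The next proposition is the central step of the paper. It states that, up to an error controlled by $\zeta$, every outcome implements $U_P$ and no outcome carries information about the input.

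\begin{proposition}
\label{prop:sparse}
There is a probability distribution $(\pi_o)$, depending only on $\sigma$ and $P$, such that in operator norm
\[
\Bigl\|\sum_o\ket o\otimes V_oE_\sigma-\sum_o\sqrt{\pi_o}\,\ket o\otimes E_{\sigma(o)}U_P\Bigr\|\le2\sqrt\zeta .
\]
Under $\pi$, the probability of failure is at most $1-\mu/R+\zeta$. A successful run takes $\Ot(sK)$ operations. A failed run takes $\Ot(s^\theta)$ operations, with $\theta$ as in Prop.~\ref{prop:encode}.
\end{proposition}

A margin of about $\sqrt R$ between $\mu$ and $R$ makes $\zeta$ negligible.

\begin{proposition}
\label{prop:tail}
Let $L\ge1$ be an integer. If $\mu\le R-6L^3\sqrt R$, then $\zeta\le3s^42^{-L}$.
\end{proposition}

\subsection{Choosing the parameters}
\label{sec:parameters}
Write $K=s/\lambda$. Each live block contributes $\lambda^{-2}$ matches on average, so we need $\rho\approx R\lambda^2$. A step then fails with probability $\Ot(R^{-1/2})$, and its expected cost is
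\[
\Ot\Bigl(\frac{s^2}\lambda+\frac{s^\theta}{\sqrt R}\Bigr).
\]
Balancing the two terms gives the general form of our main result.

\begin{theorem}
\label{thm:general}
Let $0<k\le1$ and $2\le\theta<2+k/2$ be constants such that the product of an $s\times\lfloor s^k\rfloor$ matrix and an $\lfloor s^k\rfloor\times s$ matrix over $\F$ has circuits of size $O(s^\theta)$, constructible in time $\Ot(s^\theta)$. Then the algorithm $\mathcal A$ of Thm.~\ref{thm:main} can be simulated up to trace distance $\gamma$ with
\[
O(G)+\Ot\bigl(TN^{1/2-k/8+\theta/4}+N^{\theta/2}\bigr)
\]
expected operations and $\Ot(N^{\theta/2})$ additional qubits.
\end{theorem}

Thm.~\ref{thm:main} is the case $k=1/2$, $\theta=2.05$, which is available by Thm.~\ref{thm:legall}. The parameters are then $\lambda\approx s^{0.1}$, $R\approx s^{0.3}$ and $\rho\approx s^{0.5}$. The blocks occupy $O(\rho K\log s)=\Ot(N^{0.7})$ qubits, so the encoded memory has $O(N)$ qubits.

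\section{Faster simplex subroutines without QRAM}
\label{sec:simplex}
The subroutines of \citet{nannicini} see the linear program only through a few oracles. These return the positions and values of the nonzeros of the basis, or prepare the amplitude encoding of a column, of the basic costs, or of a right-hand side. Each oracle call can be implemented with $\Ot(1)$ random-access gates. Applying Thm.~\ref{thm:main} to a whole subroutine, rather than a lookup table to each call, gives Thm.~\ref{thm:simplex}. We use the subroutines as black boxes, so their tolerances and guarantees are unchanged.

In that application the basis is classical. If we instead follow many long sequences of pivots in superposition, the basis and the data structures built on it become quantum data, and they are overwritten at addresses in superposition. This is the situation when amplitude amplification is applied to a randomized pivoting rule that reaches the optimum within a given time with probability $p$. The statement holds for every classical program.

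\begin{proposition}
\label{prop:ram}
Suppose that a randomized word-RAM program stops within $T$ steps, uses $S$ words of $O(\log(ST))$ bits including its input, and accepts with probability at least a given $p$. Then an accepting run can be found with probability at least $2/3$, without QRAM, using $\Ot(TS^{0.95}/\sqrt p+S^{1.025})$ expected operations.
\end{proposition}

The standard simulation gives $\Ot(TS/\sqrt p)$. Methods for read-only classical tables do not cover this case.

\section{Future research}
\label{sec:future}
We have shown that the amortized cost of a random-access gate is polynomially smaller than the size of the memory, but we have not determined its true value. Within our scheme the exponent cannot go below $7/8$. The two sources of loss are the $\lambda^2$ blocks needed per match and the failure probability of order $R^{-1/2}$. It would be useful to find a rule for selecting blocks whose failures are rarer, or can be repaired without matrix multiplication. An exponent below $1/2$ would be of particular interest, since Grover search over a changing memory would then retain a speedup. In the other direction, we know of no polynomial lower bound once both assumptions of Prop.~\ref{prop:lower} are dropped.

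\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{sec:model}}
\begin{proof}[Proof of Prop.~\ref{prop:lower}]
(i) Measure all scratch qubits at the end. Since the overall channel is unitary, each of its nonzero Kraus operators is proportional to \eqref{eq:rag}. If a run did not touch cell $x$, its Kraus operator would commute with $X_x$. The gate \eqref{eq:rag} does not.

(ii) We follow the entropy argument for random access codes \citep{nayak}. Before encoding, entangle each cell $x$ maximally with a reference qubit $Q_x$. Running the simulation with the classical address $x$ produces, from $\Sigma$ alone, a qubit maximally entangled with $Q_x$. By data processing, the mutual information satisfies $I(Q_x:\Sigma)\ge2$ for each $x$. The reference qubits are in a product state, so strong subadditivity gives $2N\le\sum_xI(Q_x:\Sigma)\le I(Q_1\cdots Q_N:\Sigma)\le2|\Sigma|$.
\end{proof}

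\subsection{Proofs from Section~\ref{sec:prelim}}
\begin{proof}[Proof of Prop.~\ref{prop:sort}]
Attach to each entry its list and its position. Sort all entries by their string with the network of \citet{batcher}, which has $O(h\log^2h)$ comparators, placing entries of the second list first in case of ties. Scan the result once while maintaining a bit. Reset the bit whenever the string changes, flip it at each entry of the second list, and copy it to each entry of the first. Then sort by list and position to restore the original order.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:pauli}]
Let $x_Z$ and $x_X$ be the padding cells that hold $\ket0$ and $\ket+$, so that $P$ acts trivially on cell $x_P$. To apply $P_x$ controlled on the qubit $q$, compute in a fresh register the address equal to $x$ if $q=1$ and to $x_P$ otherwise. Apply $U_P$ with this address, and uncompute it. For $P=X$ this is a CNOT from $q$ to cell $x$. For $P=Z$, conjugated by a Hadamard gate on $q$, it is a CNOT from cell $x$ to $q$. Three alternating CNOTs form a swap.
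\end{proof}

\subsection{Proofs from Sections~\ref{sec:encoding} and \ref{sec:retire}}
\begin{proof}[Proof of Prop.~\ref{prop:encode}]
Let $\mathsf U$ and $\mathsf V$ be the $s\times\rho$ matrices whose columns are the vectors $u$ and $v$ of the blocks of type $P$. Then $F_P(w)=\mathsf U\mathsf V^\top$. The columns for retired blocks are constants, and those for live dense blocks are stored explicitly. For a live sparse block, apply Prop.~\ref{prop:sort} with all $s$ strings as the first list and the labels as the second. This costs $\Ot(\rho s)\le\Ot(s^2)$ for all blocks together.

To apply $P^{F_P(w)}$, compute $F_P(w)$ in scratch qubits, apply one controlled-$P$ gate from each entry to the corresponding cell, and uncompute. Each subroutine does this once for each type, in the appropriate order. \textsc{Encode} first prepares the blocks with Hadamard gates.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:correct}]
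We omit the arguments $w$ and $w'$. By \eqref{eq:expand}, $F_P=F'_P+D+e_ae_b^\top$. The mask of the other type is unchanged and depends only on $w'$. By \eqref{eq:commute},
\[
Z^{F_Z}X^{F_X}=
\begin{cases}
(-1)^{\dotp{D}{F_Z}}\;X^D\;Z^{F'_Z}X^{F'_X}X_x&\text{if }P=X,\\[2pt]
(-1)^{\dotp{e_ae_b^\top}{F_X}}\;Z^D\;Z^{F'_Z}X^{F'_X}Z_x&\text{if }P=Z.
\end{cases}
\]
In both cases Alg.~\ref{alg:correct} cancels the sign and the factor $P^D$.

For the cost, first compute $e_a$ and $e_b$ from the address with $O(s)$ gates; they are uncomputed at the end. For each column $c$ with $z_c=1$ and each row $i$, apply a controlled-$P$ gate from the $i$-th bit of $e_a$ to cell $(i,c)$. This applies $P^{e_az^\top}$ with $s|z|$ gates. The term $ye_b^\top$ is treated symmetrically.

The exponent of the sign is a sum over the $\rho$ blocks of the other type. A block with vectors $\bar u,\bar v$ contributes
\[
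\dotp{D}{\bar u\bar v^\top}=\dotp{e_a}{\bar u}\dotp{z}{\bar v}+\dotp{y}{\bar u}\dotp{e_b}{\bar v}
\qquad\text{or}\qquad
\dotp{e_ae_b^\top}{\bar u\bar v^\top}=\dotp{e_a}{\bar u}\dotp{e_b}{\bar v}.
\]
In the dense format, each inner product on the right takes $O(s)$ gates. In the sparse format, both of its vectors are given by lists of at most $K$ labels, so it takes $\Ot(K)$ gates by Prop.~\ref{prop:sort}.
\end{proof}

\subsection{Proofs from Section~\ref{sec:dense}}
\begin{proof}[Proof of Prop.~\ref{prop:dense}]
By linearity, take $\ket\phi=\ket x\ket\psi$. The outcome $(y,z)$ selects the terms of \eqref{eq:encoding} in which the chosen block has $u=y+e_a$ and $v=z+e_b$. There is one such term for each $w'\in\Omega_{\sigma'}$, and its amplitude is $|\Omega_\sigma|^{-1/2}=2^{-s}|\Omega_{\sigma'}|^{-1/2}$. Apply Prop.~\ref{prop:correct} to each term.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:toffoli}]
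Use dense blocks with $\rho=\lfloor\sqrt s\rfloor$. Apply \textsc{Encode} at the start and \textsc{Unmask} at the end. Replace each random-access gate with three calls to \textsc{DenseStep}, as in Prop.~\ref{prop:pauli}, and refresh after every $\rho$ calls. A live block is then always available, and the simulation is exact by Prop.~\ref{prop:dense}.

A call takes $\Ot(s^2)$ operations, of which $O(\rho s)$ are Toffoli gates. By Thm.~\ref{thm:legall} and Prop.~\ref{prop:encode}, a refresh takes $O(s^{2.05})$ gates. The number of Toffoli gates is therefore
\[
O\bigl(T\rho s+(1+T/\rho)s^{2.05}\bigr)=O(Ts^{1.55}+s^{2.05}),
\]
and $s=\Theta(\sqrt N)$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:sparse}}
\begin{proof}[Proof of Prop.~\ref{prop:sparse}]
Write $\Omega=\Omega_\sigma$ and $W(w)=Z^{F_Z(w)}X^{F_X(w)}$. On input $\ket x\otimes E_\sigma\ket\psi$, the state before the measurement on line~\ref{al:test} is
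\begin{equation}
\label{eq:start}
\frac1{\sqrt{R|\Omega|}}\,\ket x\sum_{w\in\Omega}\sum_{r=1}^R\ket w\ket r\,W(w)\ket\psi .
\end{equation}
We follow the two branches without normalizing.

\emph{Failure.} This branch consists of the terms with $r>M(x,w)$. Line~\ref{al:unmask} removes $W(w)$. Line~\ref{al:shift} applies a bijection $w\mapsto\hat w$ of $\Omega$ that satisfies $M(x,w)=M(0,\hat w)$, where $0$ is the all-zero address. The state becomes
\[
\ket x\otimes\Bigl(\frac1{\sqrt{R|\Omega|}}\sum_{\hat w\in\Omega}\ \sum_{M(0,\hat w)<r\le R}\ket{\hat w}\ket r\Bigr)\otimes\ket\psi .
\]
The middle factor depends on neither $x$ nor $\psi$. Hence each outcome $o=(\hat w,r)$ on line~\ref{al:discard} satisfies, exactly,
\[
V_oE_\sigma=\sqrt{c_o}\,E_{\sigma_0}U_P,\qquad c_o:=\frac1{R|\Omega|}.
\]
The sum of $c_o$ over these outcomes is $\frac1R\Ex\max\{R-M,0\}=1-\mu/R+\zeta$.

\emph{Success.} An outcome $o$ consists of a triple $(j,p,q)$, where $j$ is a live block of type $P$, and of values for the other $2K-2$ labels of block $j$. It determines $y$, $z$ and $\sigma(o)$. Given $x$, $o$ and $w'\in\Omega_{\sigma(o)}$, let $w(x,o,w')\in\Omega$ be obtained by setting $\alpha_p=a$ and $\beta_q=b$ in block $j$, taking its other labels from $o$, and taking the other live blocks from $w'$. For fixed $x$, the map
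\[
(o,w')\;\longmapsto\;\bigl(w(x,o,w'),\,(j,p,q)\bigr)
\]
is a bijection onto the pairs formed by a value $w\in\Omega$ and one of its matches. Say that $(o,w')$ is \emph{late} for $x$ if this match is not among the first $R$ matches of $w$.

The terms of \eqref{eq:start} with $r\le M(x,w)$ correspond one to one to the pairs that are not late. Lines~\ref{al:select}--\ref{al:measure} erase $r$ and the two labels equal to $a$ and $b$, leaving only $o$ and $w'$. Block $j$ of $w(x,o,w')$ describes $y+e_a$ and $z+e_b$, so Prop.~\ref{prop:correct} gives
\begin{equation}
\label{eq:success}
V_oE_\sigma\ket x\ket\psi=\frac1{\sqrt{R|\Omega|}}\,\ket x
\sum_{w':\,(o,w')\text{ not late}}\ket{w'}\,Z^{F'_Z(w')}X^{F'_X(w')}P_x\ket\psi .
\end{equation}
Since $|\Omega|=s^{2K}|\Omega_{\sigma(o)}|$, the same expression summed over all $w'$ equals $\sqrt{c_o}\,E_{\sigma(o)}U_P\ket x\ket\psi$, with $c_o:=s^{-2K}/R$. By the bijection there are $\mu|\Omega|$ pairs $(o,w')$ in total. The sum of $c_o$ over successful outcomes is therefore $\mu/R$.

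\emph{Error.} Let
\[
J:=\sum_o\sqrt{c_o}\,\ket o\otimes E_{\sigma(o)}U_P,\qquad
\Delta:=J-\sum_o\ket o\otimes V_oE_\sigma .
\]
The vector $\Delta\ket x\ket\psi$ is the sum of the late terms omitted from \eqref{eq:success}. They are mutually orthogonal, because they have different values of $(o,w')$. Their number is $\sum_w\max\{M(x,w)-R,0\}=\zeta R|\Omega|$. Hence $\|\Delta\ket x\ket\psi\|^2=\zeta\|\psi\|^2$. As $\Delta$ preserves the address, its images for different $x$ are orthogonal, and $\|\Delta\|=\sqrt\zeta$.

We have $\sum_oc_o=1+\zeta$. Set $\pi_o:=c_o/(1+\zeta)$. The second operator in the statement is then the isometry $J/\sqrt{1+\zeta}$. Its distance from $J$ is $\sqrt{1+\zeta}-1\le\sqrt\zeta$. The norm bound follows from the triangle inequality, and the bound on the failure probability from $\pi_o\le c_o$.

\emph{Cost.} Let $A_j$ be the number of row labels of block $j$ equal to $a$, and $B_j$ the number of its column labels equal to $b$. Then $M=\sum_jA_jB_j$, which has a circuit of size $\Ot(\rho K)$. To find the $r$-th match, use the prefix sums of $A_jB_j$ to find its block $j$ and its rank within that block. Division by $B_j$ tells which occurrence of $a$ and which occurrence of $b$ it uses, and one more pass over all labels finds $p$ and $q$. The same counts give the rank $r$ of a given match. Line~\ref{al:select} computes the match from $r$, and then erases $r$ by computing it from the match. All of this takes $\Ot(\rho K)$ gates.

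We have $|y|,|z|<K$, and the same holds for all retired vectors. By Prop.~\ref{prop:correct} and $\rho\le s$, a successful run takes $\Ot(sK)$ operations. A failed run adds \textsc{Unmask}, \textsc{Encode} and $\Ot(s^2)$ other operations.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tail}]
As above, $M=\sum_jA_jB_j$, where $j$ ranges over at most $s$ live blocks. The variables $A_j,B_j$ are independent and binomial, with $K$ trials and mean $\nu:=K/s\le1$. Each of them exceeds $L$ with probability at most
\[
\binom K{L+1}s^{-(L+1)}\le\frac1{(L+1)!}\le2^{-L}.
\]
Let $Y_j:=A_jB_j$ if $A_j,B_j\le L$, and $Y_j:=0$ otherwise. The $Y_j$ are independent, lie in $[0,L^2]$, and satisfy $\sum_j\Ex Y_j\le\mu$. Moreover $\Ex Y_j^2\le(\nu+\nu^2)^2\le4\nu^2$, so their variances sum to at most $4\mu\le4R$.

Put $t_0=6L^3\sqrt R$. Bernstein's inequality gives
\[
\Pr\Bigl[\sum_jY_j>R\Bigr]\le\exp\Bigl(-\frac{t_0^2}{8R+\frac23L^2t_0}\Bigr)\le e^{-L},
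\]
where we used $t_0^2/2\ge8RL$ and $t_0^2/2\ge\frac23L^3t_0$. Thus $\Pr[M>R]\le(2s+1)2^{-L}\le3s\,2^{-L}$. Finally $M\le\rho K^2\le s^3$, so $\zeta\le s^3\Pr[M>R]$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:parameters}}
\begin{proof}[Proof of Thm.~\ref{thm:general}]
Assume $T\ge1$. Let $\lambda$ be the largest power of two not exceeding $s^{1+k/4-\theta/2}$, and let $R$ be the largest power of two not exceeding $s^k/\lambda^2$. Since $\theta\ge2$, we have $R\ge s^{k/2}/2$. Set
\[
L:=\lceil\log_2(108\,T^2s^8/\gamma^2)\rceil,\qquad
t:=\lceil6L^3\sqrt R\rceil,\qquad K:=s/\lambda,\qquad\rho:=(R-t)\lambda^2 .
\]
If $t>R/2$, then $R=O(L^6)$. In that case $N$ is polynomial in $L$, and the direct simulation already meets the claimed bound. We may thus assume $t\le R/2$, which gives $\sqrt R\le\rho\le s^k$.

\emph{The simulation.} Apply \textsc{Encode} at the start and \textsc{Unmask} at the end. Replace each random-access gate with three calls to \textsc{SparseStep}, as in Prop.~\ref{prop:pauli}. Refresh after every $\lfloor\sqrt R\rfloor$ calls.

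Before any call, at most $\sqrt R$ blocks are retired. Each live block of the relevant type contributes $\lambda^{-2}\le1$ to $\mu$, so
\[
R-2t\le\mu\le R-t .
\]
By Prop.~\ref{prop:tail} and the choice of $L$, every call has $\zeta\le\zeta_0:=\gamma^2/(36T^2s^4)$.

\emph{Error.} Record all measurement outcomes, including those of $\mathcal A$, in a transcript register. The simulation is then a product of isometries, each controlled by the earlier transcript, which determines the configuration. Define an \emph{ideal} process in which each call maps $E_\sigma\ket\phi$ to $\sum_o\sqrt{\pi_o}\,\ket o\,E_{\sigma(o)}U_P\ket\phi$.

In the ideal process the memory is correctly encoded in every branch. The outcomes $o$ are drawn from distributions that do not depend on the encoded state. Its output is therefore exactly that of $\mathcal A$.

By Prop.~\ref{prop:sparse}, the real and ideal versions of one call differ by at most $2\sqrt{\zeta_0}$ on any state of the ideal process. Here we use that branches with different transcripts are orthogonal, and that an operator norm bound persists in the presence of other registers. Replace the ideal calls with real ones, starting from the last. Each replacement acts on a state of the ideal process and is followed by isometries. The final states therefore differ in norm by at most
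\[
3T\cdot2\sqrt{\zeta_0}=\gamma/s^2 .
\]
This bounds both the trace distance between the outputs and the total variation distance between the transcripts.

\emph{Cost.} In the ideal process each call fails with probability at most $2t/R+\zeta_0$. In the real process this probability is larger by at most $\gamma/s^2$, so it is $\Ot(R^{-1/2})$. The expected number of failures and refreshes is thus $\Ot(T/\sqrt R)$. By Props.~\ref{prop:encode} and \ref{prop:sparse}, the expected number of operations is
\[
O(G)+\Ot\Bigl(T\,\frac{s^2}\lambda+T\,\frac{s^\theta}{\sqrt R}+s^\theta\Bigr).
\]
Both $s^2/\lambda$ and $s^\theta/\sqrt R=\Theta(\lambda s^{\theta-k/2})$ are $\Theta(s^{1-k/4+\theta/2})=\Theta(N^{1/2-k/8+\theta/4})$. No subroutine uses more than $\Ot(s^\theta)$ qubits, and scratch qubits are reused.
\end{proof}

\subsection{Proofs from Section~\ref{sec:simplex}}
\begin{proof}[Proof of Thm.~\ref{thm:simplex}]
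Write the problem as $\min\{c^\top\xi: A\xi=b,\ \xi\ge0\}$, with basis $B$. We use the following counts from the running time analysis of \citet{nannicini}. Calls to inverses and to controlled versions are included, and in both cases the number of other gates obeys the same bound.
\begin{itemize}
\item \textsc{IsOptimal} and \textsc{FindColumn} make $\Ot(\frac1\epsilon\kappa d\sqrt n)$ calls to three oracles. These are the sparse-access oracle for the symmetrized basis, the preparation of the amplitude encoding of $(A_i,c_i)$ given a nonbasic index $i$, and the preparation of that of $(-c_B,1)$.
\item \textsc{IsUnbounded} and \textsc{FindRow}, for a classically known entering column $i$, make $\Ot(\frac1\delta\eta\kappa^2d\sqrt m)$ calls to the same sparse-access oracle and to the preparations of $\Ot(1)$ classically known vectors. These vectors have the form $A_i$ or $b-\tau A_i$.
\end{itemize}
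As in that paper, word lengths and the cost of approximating rotations are absorbed in $\Ot$.

Store each relevant sparse vector as a sorted list of positions and values, together with a binary tree of partial sums of the squared values. Store also the list of nonbasic indices. Reading a bit takes two random-access gates and a CNOT. With $\Ot(1)$ reads we can find the $\ell$-th nonzero of a list. By binary search we can also recover $\ell$, or the value, from a position. This implements the sparse-access oracle, including its in-place map. The method of \citet{groverrudolph} prepares an amplitude encoding with one read of a tree node and one controlled rotation per level, followed by the sign and the in-place map. Hence each oracle call uses $\Ot(1)$ gates and random-access gates.

The data has $S=\Ot(d_cn+dm)$ bits in the first case and $S=\Ot(dm)$ bits in the second. It is normalized, arranged and written to the memory with $\Ot(S)$ operations. In the second case we repeat this for each of the $\Ot(1)$ vectors. Now apply Thm.~\ref{thm:main} with an arbitrarily small constant $\gamma$. Each oracle call costs $\Ot(S^{0.95})$. The setup term $\Ot(S^{1.025})$ is dominated, because $S^{0.075}$ is $\Ot(d\sqrt n)$ in the first case and $\Ot(d\sqrt m)$ in the second.
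\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:ram}]
Put the $\Ot(T)$ random bits of the program in uniform superposition, and its $S$ words in the memory. A step reads $O(1)$ words, computes new values of its registers and of one memory word with a circuit of size $\Ot(1)$, and writes that word. Compute all new values in fresh qubits whose positions depend only on the step number. Perform the write by swapping, so that the old value is kept.

This gives a reversible circuit with $\Ot(T)$ gates and random-access gates. Running it, applying a sign if the program accepts, and running it backwards gives a phase oracle on the random bits. All other registers, including the memory, return to their initial values. Amplitude amplification \citep{bhmt} finds accepting random bits with probability at least $3/4$ using $O(1/\sqrt p)$ calls to this oracle and as many reflections on the random bits. Apply Thm.~\ref{thm:main} with $N=\Ot(S)$ and $\gamma=1/12$.
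\end{proof}

\end{document}
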